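# Exact Separation of Gadget Cuts: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Vu obtain cutting planes from *gadgets*: valid inequalities whose roots are known to satisfy a logical constraint. Any set of gadgets with contradictory constraints yields a cut. We ask which kinds of constraint allow these cuts to be separated exactly in polynomial time, and we treat every fixed finite set of relations on a finite domain. If the irreducible contradictions have bounded treewidth, there is a polynomial-time separation algorithm and a compact extended formulation. Otherwise, in the worst case, there is no compact formulation, and no polynomial-time algorithm unless FPT = W[1]. For Boolean relations we turn this criterion into an explicit test, and we show that separation is strongly NP-hard whenever the test fails. We also confirm the suspicion of Letchford and Vu that their strengthened odd gadget cycle inequalities are NP-hard to separate. This holds even for their two families of gadgets for the clique partitioning problem.

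**Keywords:** cutting planes; gadgets; separation; unsatisfiable cores; treewidth; clique partitioning problem

## 1 Introduction

A family of cutting planes is most useful when it comes with an efficient separation algorithm. Letchford and Vu [19] proposed a way of obtaining both together. One collects valid inequalities, called *gadgets*, each of which forces some logical constraint to hold when it is tight. If the constraints of several gadgets contradict one another, then the slacks of those gadgets sum to at least one. We call the resulting inequality a *gadget cut*.

With arbitrary constraints, even recognising a gadget cut is intractable. For this reason, the algorithm in [19] uses only constraints stating that two binary variables are equal or different. This leaves open where the boundary lies. Can a gadget carry several clauses at once? Can it refer to properties that take more than two values?

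Our aim is to locate this boundary. We fix a finite set $\Gamma$ of relations on a finite domain, and consider exact separation for arbitrary lists of gadgets whose constraints come from $\Gamma$. There are three main results.

- Call $\Gamma$ *thin* if its irreducible contradictions have bounded treewidth. In that case separation takes polynomial time, and the cuts have a compact extended formulation. Otherwise they have no such formulation in general, and polynomial-time separation would imply FPT = W[1] (Theorem 1).
- We list the thin Boolean languages explicitly, by means of a forbidden pattern on four coordinates. For all other finite Boolean languages, separation is strongly NP-hard (Theorem 2). For example, a gadget may carry any set of 2-clauses on three properties, but not any set on four.
- The strengthened odd gadget cycle inequalities of [19] are strongly NP-hard to separate, even for the *clique partitioning problem* (CPP) with exactly the gadgets proposed there (Theorem 3).

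Section 2 covers earlier work and the results that we quote. Section 3 deals with general domains, and Section 4 with the Boolean domain. Section 5 concerns the strengthened inequalities, and Section 6 contains some open questions.

We use the following terminology. A *language* is a finite set of non-empty relations on a finite domain $D$. A *constraint* applies one of these relations to a tuple of *properties*, with repetitions allowed. (We reserve the word "variable" for integer programs and formulas.) Each position in the tuple is an *occurrence* of a property. An *instance* is a finite list of constraints, and a *core* is a sub-list that no assignment of values in $D$ satisfies.

The *incidence graph* of an instance joins each constraint to its properties. The *primal graph* joins two properties if they share a constraint. For a fixed language, a bound on the treewidth of either graph gives a bound for the other.

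## 2 Literature Review

We discuss gadgets in Subsection 2.1 and small cores in Subsection 2.2. The other two subsections state the standard facts used in our proofs.

### 2.1 Gadgets and odd cycles

Let $S$ be the set of feasible solutions of an integer program. A *root* of a valid inequality is a point of $S$ at which it is tight. In [19], a gadget is a valid inequality with integral coefficients and at least one root, together with clauses that all roots satisfy. It is an *EQ gadget* for the pair $\{i,j\}$ if all roots have $x_i=x_j$, and an *XOR gadget* if they all have $x_i+x_j=1$. One gadget may serve several pairs.

Form a multigraph $G^+$ on the variables, with an even edge for each EQ pair and an odd edge for each XOR pair. Along a cycle with an odd number of odd edges, the slacks must sum to at least one. These *odd gadget cycle* (OGC) inequalities can be separated by shortest-path computations, which extends a method of Caprara and Fischetti [8]. If a gadget appears more than once on the cycle, its slack need be counted only once. Letchford and Vu suspected that separating these *strengthened* inequalities is NP-hard [19, Subsection 3.5].

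### 2.2 Small unsatisfiable subsets

Separating gadget cuts amounts to finding a core of minimum weight. Buresh-Oppenheim and Mitchell [7] showed that a smallest core of a 2-SAT formula can be found in polynomial time. The structure of minimal 2-SAT cores is described in [1]. De Haan, Kanj and Szeider [14] studied the parameterised complexity of finding small cores for broad classes of formulas and constraints. Two related NP-hard problems are decoding linear codes [3] and finding a path with few distinct labels [6, 15]. We know of no classification of exact solvability for individual languages.

Three other lines of work are close to ours. Feldmann and Marx [10] solved directed Steiner problems by bounding the treewidth of minimal solutions, and our algorithm has the same plan. Our general hardness proof adapts the grid reduction of Grohe [13]. Finally, Kim *et al.* [17] classified the parameterised complexity of deleting few Boolean constraints so as to destroy all cores. Their criterion differs from ours, but it also concerns unrelated pairs of clauses within one relation.

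### 2.3 Boolean relations

Let $R$ be a Boolean relation, with tuples written $t$. A *literal* is a statement $t_i=1$ (positive) or $t_i=0$ (negative). A clause is *valid* for $R$ if every tuple satisfies it.

A language is *bijunctive* if each relation is defined by clauses with at most two literals. It is *IHS-B$^+$* if each relation is defined by positive clauses, implications between two positive literals, and negative unit clauses. Exchanging 0 and 1 gives *IHS-B$^-$*.

**Fact 1** *An IHS-B$^+$ relation is closed under coordinatewise "or", and a bijunctive relation is closed under coordinatewise majority. In a bijunctive relation, a set of literals holds in some tuple provided that every two of them, equal or distinct, do.*

A relation is *definable* from $\Gamma$ if it can be expressed using relations of $\Gamma$, the constants 0 and 1, equality, conjunction and existential quantification. The next fact is read from Post's lattice; see [5, 9].

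**Fact 2** *Every Boolean language $\Gamma$ satisfies at least one of the following:*

1. *$\Gamma$ is IHS-B$^+$ or IHS-B$^-$;*
2. *$\Gamma$ is bijunctive, and $\neq$ is definable from it;*
3. *one of $t_1\wedge t_2\to t_3$, $\;t_3\to t_1\vee t_2$ and $t_1\oplus t_2\oplus t_3=0$ is definable from it.*

### 2.4 Treewidth and extended formulations

We need two results of Robertson and Seymour [21, 22].

**Fact 3** *For every $k$, all graphs of sufficiently large treewidth have the $k\times k$ grid as a minor.*

**Fact 4** *Let $m>s$. A graph $G$ of treewidth at least $m+s$ has a set $X$ of $m$ nodes such that, whenever $|Z|\le s$, some component of $G-Z$ contains at least $m-s$ nodes of $X$.*

(If there is no such set, the usual recursion with root bag $X\cup Z$ gives bags of size at most $m+s$.)

The *size* of an extended formulation is its number of inequalities, and *compact* means of polynomial size. Passing to a face or a linear image does not increase the size needed. The *correlation polytope* $\mathrm{COR}(n)$ is the convex hull of the matrices $bb^T$ with $b\in\{0,1\}^n$. It has no compact formulation [11], and Kaibel and Weltge [16] proved the following bound.

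**Fact 5** *Every extended formulation of $\mathrm{COR}(n)$ has size at least $1.5^n$.*

## 3 Gadget Cuts over a Finite Language

In Subsection 3.1 we express separation in terms of cores. We state the criterion in Subsection 3.2, and prove its two directions in Subsections 3.3 and 3.4.

### 3.1 Gadgets and cores

We let each property be a function from $S$ to $D$.

**Definition 1** A *$\Gamma$-gadget* is a valid inequality with integral coefficients and at least one root, together with a constraint from $\Gamma$ that all roots satisfy. Given a list of such gadgets, let $s_c(x)$ be the slack of the gadget with constraint $c$. Each core $C$ gives the *gadget cut*
$$\sum_{c\in C}s_c(x)\ge 1 .$$

These cuts are valid, because the slacks are non-negative integers on $S$ and cannot all vanish. This is Lemma 1 of [19], with $D$ in place of $\{0,1\}$.

Let $\mathrm{Core}(\Gamma)$ be the problem of finding a minimum-weight core, if there is one, in an instance with non-negative rational weights. For an instance $I$, define
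$$Q(I)=\Big\{z\in\mathbb R_+^I:\ \sum_{c\in C}z_c\ge1\text{ for every core }C\Big\}.$$
The polyhedron defined by a list of gadgets and all of its cuts is the preimage of $Q(I)$ under the slack map.

**Lemma 1** *Separation of gadget cuts for $\Gamma$ reduces to $\mathrm{Core}(\Gamma)$. Conversely, for integer weights, deciding whether some core has weight at most $K$ reduces to separation for a 0-1 linear program.*

**Proof.** If the given point satisfies the gadgets, use their slacks as weights.

For the converse, first check and discard any constraint that is a core on its own. Introduce binary variables $y_{va}$, meaning that property $v$ has value $a$, with $\sum_a y_{va}=1$. Introduce also a binary variable $z_c$ for each constraint. For every assignment $a$ to the properties of $c$ that violates $c$, impose $z_c+\sum_v(1-y_{v,a(v)})\ge1$. Then $-z_c\le0$ is a gadget with constraint $c$. A point with $z_c=\min\{1,w_c/(K+1)\}$ violates a gadget cut if and only if some core has weight at most $K$. $\square$

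In this construction the gadgets and their cuts define $Q(I)$ itself, with $y$ free. We can therefore work with $\mathrm{Core}(\Gamma)$ and $Q(I)$ from now on.

Let $B(I)$ be the convex hull of the incidence vectors of cores, plus $\mathbb R_+^I$.

**Lemma 2** *If $Q(I)$ has an extended formulation of size $q$, then $B(I)$ has one of size at most $q+1$.*

**Proof.** By blocking duality [12], $B(I)$ consists of the vectors $y$ with $\min\{y^Tz:z\in Q(I)\}\ge1$. By linear programming duality, this condition needs $q$ non-negative multipliers, some equations and one further inequality. $\square$

### 3.2 Irreducible instances

To *split* a property is to give a new name to some, but not all, of its occurrences.

**Definition 2** An unsatisfiable instance is *irreducible* if deleting any constraint, or splitting any property, makes it satisfiable. A language is *thin* if the incidence graphs of its irreducible instances have bounded treewidth.

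Every core can be made irreducible by finitely many deletions and splits.

**Theorem 1** *Let $\Gamma$ be a finite language on a finite domain.*

1. *If $\Gamma$ is thin, then $\mathrm{Core}(\Gamma)$ can be solved in polynomial time, and the polyhedra $Q(I)$ have compact extended formulations.*
2. *If $\Gamma$ is not thin, then the polyhedra $Q(I)$ do not have compact extended formulations, and $\mathrm{Core}(\Gamma)$ cannot be solved in polynomial time unless* FPT = W[1].

**Example 1** Suppose that every constraint has the form $v=\pi(u)$, where $\pi$ is a permutation of $D$. An irreducible instance is connected. A spanning tree of its constraints has $|D|$ solutions, and one further constraint suffices to exclude each of them. So the instance is a tree plus at most $|D|$ constraints, and the language is thin. Hence, for fixed $k$, exact separation is polynomial for gadgets that each assert one congruence $x_i\pm x_j\equiv b\pmod k$. $\square$

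### 3.3 A separation algorithm

We prove part 1 of Theorem 1.

Since $\Gamma$ is thin, there is a constant $k$ with the following property. The constraints of any irreducible instance can be placed at the leaves of a rooted binary tree so that, for each tree node, at most $k$ properties occur both below it and elsewhere. We call these properties its *boundary*. Such a tree is obtained from a binary tree decomposition of the primal graph, by attaching each constraint to a copy of a bag containing its properties.

Let $I$ be a weighted instance. An *item* is a pair $(U,A)$, where $U$ is a set of at most $k$ properties of $I$ and $A\subseteq D^U$. It asserts that the values on $U$ form a member of $A$. There are polynomially many items, including the false item $\bot=(\emptyset,\emptyset)$. We derive items by two rules:

- an item implied by a single constraint $c$ can be derived at cost $w_c$;
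- an item implied by two derived items can be derived at the sum of their costs.

Each implication involves boundedly many properties, so all rules can be listed in polynomial time.

**Lemma 3** *The minimum cost of deriving $\bot$ equals the minimum weight of a core.*

**Proof.** The constraints used in a derivation of $\bot$ form a core, whose weight is at most the cost.

Conversely, take a core, turn it into an irreducible instance $O$, and arrange $O$ in a tree as above. Each property of $O$ descends from a property of $I$, so assignments for $I$ pull back to assignments for $O$. Give each tree node the item which asserts that the pulled-back values on its boundary extend to a solution of the constraints of $O$ below it.

The item at a leaf is implied by the corresponding constraint of $I$. The item at an inner node is implied by those of its children. Indeed, a property occurring below both children lies in both of their boundaries, so the two extensions agree on it. Also, the boundary of the node is contained in the union of those two boundaries. The item at the root is $\bot$. This derivation pays once for each constraint of $O$. $\square$

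A cheapest derivation can be found in polynomial time by Knuth's extension of Dijkstra's algorithm [18]. As with other dynamic programs [20], we also obtain a linear description. Introduce a variable $\pi_J\ge0$ for each item, and impose $z\ge0$ together with
$$\pi_\bot\ge1,\qquad \pi_J\le z_c\ \ (c\text{ implies }J),\qquad \pi_J\le\pi_{J'}+\pi_{J''}\ \ (J',J''\text{ imply }J).$$
In any solution, $\pi_J$ is at most the cost of every derivation of $J$ under the weights $z$. Hence $z\in Q(I)$ by Lemma 3. Conversely, if $z\in Q(I)$, we obtain a solution by setting $\pi_J$ to the smaller of 1 and the minimum cost of $J$. This proves part 1. $\square$

### 3.4 Languages that are not thin

We now prove part 2 of Theorem 1. Let $\rho$ be the largest arity in $\Gamma$, and fix $k\ge2$. By Fact 3, some irreducible instance $O$ has the $k\times k$ grid as a minor of its primal graph. We can find $O$, and branch sets $B_{ij}$ for the minor, by enumeration.

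Let $H$ be a graph with node set $N$. A *label* for a property in $B_{ij}$ is a pair $(b,b')\in N^2$, where $b=b'$ if $i=j$, and $b$ is adjacent to $b'$ otherwise. Properties outside the branch sets have a single dummy label. A labelling of the properties of one constraint is *coherent* if those in the same grid row have equal first components, and those in the same grid column have equal second components.

Each row and each column induces a connected subgraph of the primal graph. Hence the labellings of $O$ that are coherent on every constraint correspond to the tuples $(b_1,\dots,b_k)$ of pairwise adjacent nodes.

Build an instance $I$ as follows. For each constraint of $O$ and each coherent labelling $\lambda$ of it, take a copy in which each property $v$ is replaced by $(v,\lambda(v))$. Give all copies weight one. Then $|I|\le|O|\,|N|^{2\rho}$.

**Lemma 4** *Every core of $I$ has at least $|O|$ constraints. Those with exactly $|O|$ are the copies of $O$ given by labellings that are coherent on every constraint.*

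**Proof.** If a sub-list contains no copy of $c$, then a solution of $O-c$ satisfies it once labels are ignored. So a core of size $|O|$ has exactly one copy of each constraint. If some property receives two labels in these copies, then the sub-list arises from $O$ by at least one split, and is satisfiable. Otherwise the sub-list is a copy of $O$, and is a core. $\square$

Thus a polynomial-time algorithm for $\mathrm{Core}(\Gamma)$ would detect a $k$-clique in time $f(k)\,|N|^{O(1)}$, for a computable function $f$. This would give FPT = W[1].

For the formulation bound, let $N=\{0,1\}^\ell$, and let all pairs be adjacent, including equal pairs. By Lemma 4, the vertices of one face of $B(I)$ correspond to the tuples $(b_1,\dots,b_k)\in\{0,1\}^{k\ell}$. The chosen copy of any constraint that meets $B_{ij}$ determines $b_i$ and $b_j$. So each product of two bits is a linear function on this face, which therefore maps onto $\mathrm{COR}(k\ell)$.

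By Fact 5 and Lemma 2, a formulation of $Q(I)$ has size at least $1.5^{k\ell}-1$, whereas $|I|\le|O|\,4^{\rho\ell}$. Choosing $k$ large and then letting $\ell$ grow rules out any polynomial bound. $\square$

## 4 Boolean Gadgets

We now take $D=\{0,1\}$, as in [19]. We state the classification in Subsection 4.1, treat the easy languages in Subsections 4.2 and 4.3, and prove hardness in Subsection 4.4.

### 4.1 Free pairs

**Definition 3** A *free pair* in a Boolean relation $R$ consists of two valid implications $u\to v$ and $u'\to v'$, each between literals on different coordinates, such that $(u,v,u',v')$ takes each of the values
$$0000,\qquad 1100,\qquad 1111$$
on $R$. The pair is *positive* if all four literals are positive.

The three patterns force the four coordinates to be distinct. Informally, a chain of implications can use a free pair twice without obtaining a shortcut.

**Theorem 2** *A finite Boolean language $\Gamma$ is thin if and only if at least one of the following holds:*

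- *(a) every relation contains the all-zero tuple, or every relation contains the all-one tuple;*
- *(b) $\Gamma$ is bijunctive, and no relation has a free pair;*
- *(c) $\Gamma$ is IHS-B$^+$ or IHS-B$^-$, and no relation has a positive free pair.*

*In these cases $\mathrm{Core}(\Gamma)$ can be solved in polynomial time. In all other cases it is NP-hard, even with weights in $\{0,1\}$.*

**Example 2** Case (b) covers all bijunctive relations of arity at most three. It also covers "at most one of these literals is true" and "these literals are all equal", of any fixed arity. In particular, it covers $t_1\le t_2\le t_3$. By contrast, $t_1\le t_2\le t_3\le t_4$ has the positive free pair $t_3\to t_4$, $t_1\to t_2$. Together with the two unit clauses, it forms a hard language. $\square$

Case (a) is immediate, since there are no cores.

### 4.2 The bijunctive case

Excluding free pairs has the following effect.

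**Lemma 5** *Let $R$ have no free pair. Let $p\vee q$ and $p'\vee q'$ be valid clauses that are not tautologies, where $p=q$ or $p'=q'$ is allowed. Then at least two of the four expressions $p\vee p'$, $p\vee q'$, $q\vee p'$, $q\vee q'$ are valid.*

**Proof.** If $p=q$, then $p$ is valid and the claim is clear. The same applies if $p'=q'$. Otherwise each clause involves two coordinates. If at most one expression is valid, rename the literals so that $q\vee q'$, $p\vee q'$ and $p\vee p'$ are all invalid. Put $(u,v,u',v')=(\bar p,q,\bar p',q')$. Tuples violating these three clauses give the patterns $0000$, $1100$ and $1111$, respectively. This is a free pair. $\square$

We also use a simple colouring observation. A digraph with out-degrees at most $d$ can be properly coloured with $2d+1$ colours. So, if it has more than $4d+2$ nodes, three of them are pairwise non-adjacent.

**Proposition 1** *In case (b), the incidence graph of every irreducible instance has treewidth at most 302.*

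**Proof.** We compare assignments that each fail in just one place. We show that any two of them agree or disagree uniformly on each component left by a small separator. If the treewidth were large, the majority of three of them would be a solution.

*Step 1: wires.* A *configuration* gives a value to each property, and gives each constraint $c$ a tuple $t^c$ of its relation. For an occurrence of $v$ in position $i$ of $c$, and for $\beta\in\{0,1\}$, we call the statement
$$v=\beta\quad\text{or}\quad t^c_i=1-\beta$$
a *wire*. Its two parts are its *ends*, located at $v$ and at $c$. The two wires of an occurrence both hold precisely when $v=t^c_i$. Hence no configuration satisfies all wires.

Let $E$ be a minimal set of wires that no configuration satisfies. Regard $E$ as the edge set of a multigraph $G$ without isolated nodes. If an occurrence has no wire in $E$, then renaming it leaves the instance unsatisfiable. By irreducibility, its property occurs nowhere else, and so is a leaf of the incidence graph. It therefore suffices to bound the treewidth of $G$.

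*Step 2: a closed walk.* Two ends at the same node, equal or distinct, *clash* if no configuration makes both true. Let $\lambda_e$ be the end of wire $e$ at its property. Form a 2-SAT formula with the clause $\lambda_e\vee\lambda_{e'}$ whenever $e,e'\in E$ have clashing ends at a common constraint, omitting tautologies.

This formula is unsatisfiable. Indeed, given a solution, consider the wires at a constraint $c$ whose property ends are false. No two of their ends at $c$ clash, so by Fact 1 some tuple makes all those ends true. Doing this for each $c$ would satisfy $E$.

By [2], the implication digraph of the formula contains a simple path from some literal to its negation, and a simple path back. An arc $\bar\lambda_e\to\lambda_{e'}$ corresponds to entering a constraint by $e$ and leaving by $e'$. So the two paths give a closed walk in $G$. Its wires are contradictory, so it uses all of $E$. Each literal is the tail of at most two of the arcs and the head of at most two, so each wire is traversed at most four times.

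Each passage through a node uses a pair of clashing ends, which we call a *visit*. We have:

> (A) For two visits $\{a,b\}$ and $\{a',b'\}$ to the same node, at least two of the pairs $aa'$, $ab'$, $ba'$, $bb'$ clash.

At a property this is clear, since each visit consists of its two values. At a constraint it is Lemma 5, applied to $\bar a\vee\bar b$ and $\bar a'\vee\bar b'$. These are not tautologies, since the two wires of a single occurrence give a clause that we omitted.

*Step 3: near-solutions.* For each $f\in E$, choose a configuration $\sigma_f$ satisfying $E\setminus\{f\}$. For each $e\ne f$, *mark* one end $h_f(e)$ of $e$ that is true in $\sigma_f$.

No visit has two marked ends. There are as many visits as traversals, and every traversal of a wire other than $f$ supplies one mark. So at most four visits have no mark. Let $Z_f$ consist of the nodes of these visits and the two end-nodes of $f$. Then $|Z_f|\le6$, and every visit to a node outside $Z_f$ has exactly one marked end. Moreover:

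> (B) There are no three distinct wires $f_1,f_2,f_3$ such that, for each $i$, the markings of the other two agree on $f_i$.

Otherwise, every wire would have an end that is true in at least two of $\sigma_{f_1},\sigma_{f_2},\sigma_{f_3}$. Their coordinatewise majority is a configuration by Fact 1, and it would satisfy $E$.

*Step 4: bad nodes.* Call a node $u$ *bad* if it has visits $\{a,b\}$ and $\{a',b'\}$ in which $b'$ clashes with both $a$ and $b$. Fix such visits, and let $e_u$ be the wire with end $a'$. If $u\notin Z_f$, then one of $a,b$ is true in $\sigma_f$. So $b'$ is false, and $h_f(e_u)=a'$. Note that this end does not depend on $f$.

Draw an arc from each bad node $u$ to every other bad node in $Z_{e_u}$. Since $u\in Z_{e_u}$, the out-degrees are at most five. The wires of three pairwise non-adjacent bad nodes would be distinct and would contradict (B). So there are at most 22 bad nodes.

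*Step 5: small separators.* At a node that is not bad, the two clashing pairs in (A) are disjoint. We may name them $ab'$ and $ba'$. If the node is also outside $Z_f$, it follows that $a$ is marked if and only if $a'$ is. Thus the mark on any one wire at the node determines the marks on all of them, and reversing one reverses all.

Fix a wire $f_0$. For $f\in E$, let $Y_f$ consist of $Z_{f_0}$, $Z_f$ and the bad nodes, so that $|Y_f|\le34$. On the wires meeting any one component of $G-Y_f$, the markings $h_f$ and $h_{f_0}$ either agree everywhere or differ everywhere.

*Step 6: conclusion.* Suppose that $G$ has treewidth at least 303. Take a set $X$ from Fact 4, with $m=269$ and $s=34$. For each $u\in X$, choose a wire $f_u$ at $u$. Let $K_u$ be the component of $G-Y_{f_u}$ that contains all but at most 34 nodes of $X$. Give $u$ one of two types, according to whether $h_{f_u}$ agrees with or differs from $h_{f_0}$ on the wires meeting $K_u$.

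At least 135 nodes have the same type. Among these, draw an arc from $u$ to each other node outside $K_u$. Since $u\notin K_u$, the out-degrees are at most 33. So there are three pairwise non-adjacent nodes $u_1,u_2,u_3$.

For $i\ne j$ we have $u_i\in K_{u_j}$. Hence the three wires $f_{u_i}$ are distinct. Also, $h_{f_{u_j}}(f_{u_i})$ is determined by $h_{f_0}(f_{u_i})$ and the common type, so it does not depend on $j$. This contradicts (B). $\square$

### 4.3 The IHS-B case

**Proposition 2** *In case (c), the incidence graph of every irreducible instance has treewidth at most three.*

**Proof.** Exchanging 0 and 1 turns a positive free pair on the coordinates $(u,v,u',v')$ into one on $(v',u',v,u)$. So we may assume that $\Gamma$ is IHS-B$^+$.

We grow a set $Z$ of properties that are forced to be 0. We stop as soon as some constraint $c_0$ has a valid positive clause whose properties all lie in $Z$. Until then, we add one new property at a time, by the first applicable rule:

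1. it occupies a coordinate of a constraint that is 0 in every tuple;
2. it occupies the tail $u$ of a valid implication $u\to v$ between positive literals of a constraint, and the property at the head $v$ is in $Z$.

If neither rule applied, setting $Z$ to 0 and all other properties to 1 would solve the instance. So the process finds $c_0$.

Suppose that rule 2 first uses a constraint through $u'\to v'$, and later uses it through $u\to v$. We claim that $u\to v'$ is valid. The process has not stopped, so $v\vee v'$ is not valid, which gives the pattern $0000$. Rule 1 did not apply, so each of $u$ and $u'$ is true in some tuple, and closure under "or" gives $1111$. If $u\to v'$ were invalid, we would also have $1100$, and hence a positive free pair.

We may therefore use the same head every time that rule 2 uses a given constraint. The contradiction then relies only on the occurrences in $c_0$, one occurrence that forces each property of $Z$, and at most one head in each constraint. By irreducibility, every other occurrence belongs to a property that occurs only once.

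Delete $c_0$ from the incidence graph. Direct each head occurrence away from its constraint, and each other occurrence away from its property. All out-degrees are at most one, so each component contains at most one cycle and has treewidth at most two. Restoring $c_0$ adds at most one. $\square$

### 4.4 The remaining languages

**Proposition 3** *If none of (a), (b) and (c) holds, then $\mathrm{Core}(\Gamma)$ is NP-hard with weights in $\{0,1\}$, and $\Gamma$ is not thin.*

**Proof.** Constraints of weight zero can be added to any core, so we regard them as always present.

We first obtain constants. Introduce properties $\hat0$ and $\hat1$. For each tuple $t$ of each $R\in\Gamma$, add the constraint $R(\hat t_1,\hat t_2,\dots)$ with weight zero. A solution of these constraints is a map from $\{0,1\}$ to itself that preserves $\Gamma$. Since (a) fails, this map is not constant. If it is complementation, then any solution of any instance may be complemented. So we may treat $\hat0$ and $\hat1$ as 0 and 1. Consequently, any fixed definable relation can be imposed at weight zero, with equalities handled by merging properties.

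A single constraint can also express $v=1$. Take a relation that omits the all-zero tuple, and one of its tuples. Put $v$ where that tuple has ones, and $\hat0$ elsewhere. The same works for $v=0$, with the values exchanged.

Let $\Phi$ be a formula with $n$ variables and $m\ge2$ clauses, each with at most three literals. We construct an instance $I$ and a number $K$ with two properties. Every core has weight at least $K$, and the weight-one parts of the cores of weight $K$ correspond to the satisfying assignments of $\Phi$. By Fact 2, there are three cases.

*Case 1: $t_1\wedge t_2\to t_3$ or its dual is definable.* By symmetry, assume the former, so that all Horn clauses are available. For each literal $\ell$ of $\Phi$, take a constraint $z_\ell=1$ of weight one. Consider the clauses of $\Phi$ together with the $n$ pairs of opposite literals. For each such set $j$, introduce $y_j$ and impose $z_\ell\to y_j$ for all $\ell\in j$. Impose also that not all $y_j$ equal 1. A set of literals gives a core exactly when it meets every set $j$. Take $K=n$.

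*Case 2: $t_1\oplus t_2\oplus t_3=0$ is definable.* Here we follow the idea of [3]. Give each variable two *options*, its truth values. Give each clause one option for each assignment to its variables that satisfies it. Form a system $My=b$ over $\mathrm{GF}(2)$, with one unknown per option, which says the following:

- the options of each variable, and of each clause, sum to 1;
- for each clause and each of its variables, the clause options making that variable true sum to the variable's option "true".

Every solution has at least $K=n+m$ ones, with equality exactly when it encodes a satisfying assignment. Now take vectors of properties $p$ and $z$. Impose $z=M^Tp$ and $b^Tp=1$ at weight zero, and each equation $z_o=0$ at weight one. A set of options gives a core exactly when its columns span $b$.

*Case 3: some relation $R$ has a free pair, and either the pair is positive or $\ne$ is definable.* This covers the first two alternatives of Fact 2, since (b) and (c) fail.

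We build two networks, each with one arc for every pair $(\ell,j)$ of a literal and a clause.

- The first has nodes $a_0,\dots,a_n$. For each literal $\ell$ of variable $i$, the arcs $(\ell,1),\dots,(\ell,m)$ form a path from $a_{i-1}$ to $a_i$ with new inner nodes.
- The second has nodes $b_0,\dots,b_m$. Its arc $(\ell,j)$ goes from $b_{j-1}$ to $b_j$ if clause $j$ contains $\ell$, and is a loop at $b_0$ otherwise.

Treat the nodes as properties, with $a_0=\hat1$, $a_n=b_0$ and $b_m=\hat0$. For each $(\ell,j)$, take one copy of $R$ with weight one. Place $u\to v$ on its arc in the first network, $u'\to v'$ on its arc in the second, and new properties on all other coordinates. Negative literals are handled by using $\ne$ at weight zero.

A set of copies that gives paths through both networks is a core. Suppose instead that it gives no path through the first. Then $a_0$ and $a_n$ are not connected even when directions are ignored. Give value 1 to the component of $a_0$ and 0 to all other nodes. Only the patterns $1100$ and $0000$ arise, so this extends to a solution. If there is no path through the second network, give value 1 to the first network and to the component of $b_0$, and 0 to the rest. Only $1111$ and $1100$ arise.

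So every core has weight at least $K=nm$. Equality means that it consists of one path for each variable, and that the chosen literals meet every clause.

This proves NP-hardness. In all three cases, the truth value of each variable is a coordinate of the incidence vector of the core. So a face of $B(I)$ projects onto the convex hull of the satisfying assignments. Now let $\Phi$ express $y_{ij}=b_i\wedge b_j$ for all $i,j\le N$. That convex hull then projects onto $\mathrm{COR}(N)$, while $|I|$ is polynomial in $N$. By Fact 5, Lemma 2 and part 1 of Theorem 1, $\Gamma$ is not thin. $\square$

Theorem 2 follows from Propositions 1–3 and Theorem 1.

### 4.5 Additional remarks

1. The boundary is not determined by definability. The language $\{\ne\}$ is thin, but it becomes hard when the definable relation $(t_1=t_2)\wedge(t_3=t_4)$ is added. What matters is which clauses are paid for together.
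2. The constant in Proposition 1 has not been optimised. The general algorithm establishes polynomial solvability, but its degree is too high for practical use.
3. Our lower bounds concern exact separation of the stated cuts. They do not exclude an efficient algorithm for a larger family of valid inequalities.

## 5 Application to Strengthened OGC Inequalities

A set of XOR and EQ gadgets gives a core exactly when its edges in $G^+$ contain an odd cycle. So a point that satisfies the gadgets violates a gadget cut if and only if it violates a strengthened OGC inequality.

### 5.1 General 0-1 programs

Regard the pairs served by one gadget as the edges of a graph. If this graph is connected, the associated relation has only two tuples, and so has no free pair. If it has two components, they can be complemented independently, and there is a free pair. Already the smallest example of the latter kind is hard.

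**Corollary 1** *Separation of strengthened OGC inequalities is strongly NP-hard, even if each gadget serves at most two pairs.*

**Proof.** Use Case 3 of Proposition 3 with $R$ equal to $(t_1=t_2)\wedge(t_3=t_4)$, ignoring loops. Replace the two constants by the constraint $a_0\ne b_m$, of weight zero. Take binary variables $x_v$ for the nodes and $z_c$ for the constraints. Impose $z_c\ge\pm(x_u-x_v)$ for each equality in $c$, and $z_c\ge\pm(x_{a_0}+x_{b_m}-1)$ for the disequality. The inequalities $-z_c\le0$ are the required gadgets. The point with $x_v=\frac12$ and $z_c=w_c/(K+1)$ violates a strengthened inequality exactly when $\Phi$ is satisfiable. $\square$

### 5.2 The CPP

In the CPP one partitions a set of $n$ nodes, and $x_{ij}=1$ means that $i$ and $j$ lie in the same part. The standard relaxation consists of the bounds $0\le x\le 1$ and the transitivity inequalities $x_{ik}+x_{jk}-x_{ij}\le1$. The gadgets of [19] are
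$$x_{ik}+x_{jk}-2x_{ij}\le1,\tag{1}$$
$$x_{ij}\le1.\tag{2}$$
We say that (1) has *apex* $k$ and *chord* $\{i,j\}$. It gives an odd edge of $G^+$ between $\{i,k\}$ and $\{j,k\}$. Gadget (2) gives an even edge between these pairs for every $k\ne i,j$.

Corollary 1 does not cover this setting, because the collection of gadgets is now prescribed. We use an odd wheel whose hub is replaced by a cluster of nodes, so that choosing the gadgets (2) becomes a Steiner tree problem.

**Theorem 3** *It is strongly NP-complete to decide whether a point of the standard CPP relaxation violates a strengthened OGC inequality derived from the gadgets (1) and (2).*

**Proof.** Membership in NP is clear.

*The Steiner instance.* We start from a standard reduction from vertex cover (compare [4]). Given a graph $(U,L)$ with at least one edge, let $H\subseteq\{0,1\}^U$ consist of the origin, the unit vectors and the incidence vectors of the edges. Let $d$ be Hamming distance. Let the set $T$ of *terminals* consist of the origin and the edge vectors.

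A shortest tree in $H$ connecting $T$ has length $|L|+\tau$, where $\tau$ is the vertex cover number. A minimum cover gives a tree of this length. For the lower bound, root a tree at the origin, and suppose that it uses $s$ unit vectors. Each edge vector not covered by them is at distance at least two from its parent. So the length is at least $|L|+s$ plus the number of uncovered edges, which is at least $|L|+\tau$. Hence it is NP-hard to decide whether there is a tree of length at most $K$, where $K\le|L|+|U|$.

*The point.* Put $q=2|T|+1$. The CPP nodes are the points of $H$ and *rim* nodes $r_t$ for $t\in\mathbb Z_q$. Choose $\pi:\mathbb Z_q\to T$ such that $\pi(0)=\pi(1)$ and each terminal is the image of two consecutive indices. Let $\Lambda=\sum_t d(\pi(t),\pi(t+1))$. We use three kinds of partition.

- For each $t$, there are two *basic* partitions, $P_t^{\rm on}$ and $P_t^{\rm off}$. The nodes $r_t$ and $r_{t+1}$ have the indicated status, and the status alternates along the rest of the rim. One part consists of $H$ and the nodes that are on. The other nodes are singletons.
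- Any two rim nodes are both on in some basic partition, and both off in another. For each non-consecutive pair, take a basic partition in which both are off, and merge these two singletons. These partitions and the basic ones are called *major*. Let $M$ be their number.
- For each $u\in U$, and each of $P_0^{\rm on}$ and $P_0^{\rm off}$, form a *minor* partition by dividing the large part according to coordinate $u$. A node $r_t$ that is on goes with $\pi(t)$.

Set
$$\delta=\frac1{2|U|+Mn(2K+\Lambda+1)+1},\qquad \mu=\frac{1-2|U|\delta}{M},\qquad \eta=\frac{\delta(2K+\Lambda+1)}2 ,$$
so that $\mu>2n\eta$. Let $\bar x$ be the convex combination with weight $\mu$ on each major partition and $\delta$ on each minor one. Obtain $x^*$ from $\bar x$ by subtracting $\eta$ from the coordinate $\{r_0,r_1\}$. Its entries have a polynomially bounded common denominator.

Each inequality of the relaxation with a negative coefficient on this coordinate has slack one at $P_0^{\rm on}$ or $P_0^{\rm off}$. So $x^*$ lies in the relaxation.

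*The form of a violated inequality.* Let $\alpha^Tx\le\beta$ be a strengthened OGC inequality violated by $x^*$. It is valid at $\bar x$, so $\alpha_{r_0r_1}<0$. Since $\alpha_{r_0r_1}\ge-2n$, its slack at $\bar x$ is less than $\mu$. Hence it is tight at every major partition.

The merged partitions now show that $\alpha$ vanishes on non-consecutive rim pairs. Write $a_t=\sum_{k\in H}\alpha_{kr_t}$ and $b_t=\alpha_{r_tr_{t+1}}$. Removing $r_t$ from the large part of $P_t^{\rm on}$ gives $P_{t-1}^{\rm off}$, and removing $r_{t+1}$ gives $P_{t+1}^{\rm off}$. Hence $a_t+b_t=0=a_{t+1}+b_t$. So all $b_t$ equal $b_0$, which is negative.

Therefore, for each $t$, the inequality uses a gadget $g_t$ of type (1) with chord $\{r_t,r_{t+1}\}$. This gadget has positive slack at both $P_t^{\rm on}$ and $P_t^{\rm off}$. At each basic partition the gadget slacks sum to exactly one. So $g_t$ is tight at all other basic partitions, and any further gadget is tight at all basic partitions.

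A rim node is a singleton in $q\ge5$ basic partitions, and (1) is not tight when its apex is a singleton. So the apex $k_t$ of $g_t$ lies in $H$. No further gadget has type (1), since every pair of nodes lies together in some basic partition. The further gadgets are therefore of type (2), and their pairs form a set $F$ inside $H$.

Every node of the odd cycle is thus a pair consisting of a point of $H$ and a rim node. The point of $H$ changes only along pairs in $F$. Hence $F$ connects all the apices $k_t$.

*Its slack.* Any inequality of the form just described is tight at all major partitions. Summed over the $2|U|$ minor partitions, the gadget of $\{k,k'\}\in F$ has slack $2d(k,k')$. The gadget $g_t$ has total slack $d(k_t,\pi(t))+d(k_t,\pi(t+1))$, with an additional $2|U|$ when $t=0$. Writing $d(F)$ for the length of $F$, the slack of the inequality at $x^*$ is therefore
$$\delta\Big(2d(F)+\sum_t\big[d(k_t,\pi(t))+d(k_t,\pi(t+1))\big]-(2K+\Lambda+1)\Big).\tag{3}$$

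The terms with $\pi(t)\ne\pi(t+1)$ sum to at least $\Lambda$. Each remaining term is twice the length of the pair $\{k_t,\pi(t)\}$, and these pairs together with $F$ connect $T$. So, if (3) is negative, there is a Steiner tree of length at most $K$.

Conversely, suppose that such a tree exists, and take $k_t=\pi(t)$. Use $g_t$ to pass from $\{\pi(t),r_t\}$ to $\{\pi(t),r_{t+1}\}$. Then follow the tree to $\{\pi(t+1),r_{t+1}\}$, using gadgets (2). This gives a simple cycle in $G^+$ with $q$ odd edges and $d(F)\le K$. For its strengthened inequality, (3) is at most $-\delta$. $\square$

## 6 Conclusions

For a fixed finite language, and assuming FPT $\ne$ W[1], gadget cuts can be separated exactly in polynomial time precisely when the irreducible contradictions have bounded treewidth. In the Boolean case, the test is explicit and P $\ne$ NP suffices. Gadgets can carry considerably more than one equality or disequality, but two independent equalities are already too much.

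We mention three open questions. First, is thinness decidable on larger domains, and does its failure always give NP-hardness? Second, what is the true treewidth bound in Proposition 1, and is there a fast combinatorial algorithm for case (b)? Third, are the strengthened OGC inequalities contained in some larger family that can be separated in polynomial time?

## References

[1] H. Abbasizanjani & O. Kullmann (2020) Classification of minimally unsatisfiable 2-CNFs. arXiv preprint.

[2] B. Aspvall, M.F. Plass & R.E. Tarjan (1979) A linear-time algorithm for testing the truth of certain quantified boolean formulas. *Inform. Proc. Lett.*, 8, 121–123.

[3] E.R. Berlekamp, R.J. McEliece & H.C.A. van Tilborg (1978) On the inherent intractability of certain coding problems. *IEEE Trans. Inform. Th.*, 24, 384–386.

[4] M. Bern & P. Plassmann (1989) The Steiner problem with edge lengths 1 and 2. *Inform. Proc. Lett.*, 32, 171–176.

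[5] E. Böhler, N. Creignou, S. Reith & H. Vollmer (2003, 2004) Playing with Boolean blocks, parts I and II. *SIGACT News*, 34(4) and 35(1).

[6] H. Broersma, X. Li, G. Woeginger & S. Zhang (2005) Paths and cycles in colored graphs. *Australas. J. Combin.*, 31, 299–311.

[7] J. Buresh-Oppenheim & D. Mitchell (2006) Minimum witnesses for unsatisfiable 2CNFs. In *Proc. SAT 2006*. Springer.

[8] A. Caprara & M. Fischetti (1996) $\{0,\frac12\}$-Chvátal–Gomory cuts. *Math. Program.*, 74, 221–235.

[9] N. Creignou, P. Kolaitis & B. Zanuttini (2008) Structure identification of Boolean relations and plain bases for co-clones. *J. Comput. Syst. Sci.*, 74, 1103–1115.

[10] A.E. Feldmann & D. Marx (2016) The complexity landscape of fixed-parameter directed Steiner network problems. In *Proc. ICALP 2016*.

[11] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary & R. de Wolf (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2).

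[12] D.R. Fulkerson (1971) Blocking and anti-blocking pairs of polyhedra. *Math. Program.*, 1, 168–194.

[13] M. Grohe (2007) The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54(1).

[14] R. de Haan, I. Kanj & S. Szeider (2017) On the parameterized complexity of finding small unsatisfiable subsets of CNF formulas and CSP instances. *ACM Trans. Comput. Logic*, 18(3).

[15] R. Hassin, J. Monnot & D. Segev (2007) Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 14, 437–453.

[16] V. Kaibel & S. Weltge (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discr. Comput. Geom.*, 53, 397–401.

[17] E.J. Kim, S. Kratsch, M. Pilipczuk & M. Wahlström (2022) Flow-augmentation III: complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. arXiv:2207.07422.

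[18] D.E. Knuth (1977) A generalization of Dijkstra's algorithm. *Inform. Proc. Lett.*, 6, 1–5.

[19] A.N. Letchford & A.N. Vu (2021) Facets from gadgets. *Math. Program.*, 185, 297–314.

[20] R.K. Martin, R.L. Rardin & B.A. Campbell (1990) Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38, 127–138.

[21] N. Robertson & P.D. Seymour (1986) Graph minors V: excluding a planar graph. *J. Combin. Th. B*, 41, 92–114.

[22] N. Robertson & P.D. Seymour (1995) Graph minors XIII: the disjoint paths problem. *J. Combin. Th. B*, 63, 65–110.
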